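# Long panels under the $f$-sensitivity models: minimax counterfactual estimation with random timing or stationary shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-sensitivity model of Jin, Ren and Zhou bounds unmeasured confounding on average. In a cross-section it yields bounds that do not shrink with the sample size and that depend on a parameter the analyst must guess. We show that repeated outcomes can overcome both limitations.

We consider a panel of $K$ periods with outcomes in $[0,1]$, no anticipation, and units that are independent given common shocks. We assume that either the adoption date is uniformly random or the untreated outcomes are stationary. No other structure is imposed on the outcomes.

We prove that the minimax error for the effect on the treated at adoption equals the cross-sectional bound on confounding bias for *the proportion of heads in $K$ fair coin tosses*, up to two explicit sampling terms. Both terms are necessary up to universal constants. Among all restrictions on the law of the odds ratio, those under which the error vanishes are exactly those contained in an $f$-sensitivity model with superlinear $f$. One weighting estimator, which takes no sensitivity parameter, is rate-optimal for every fixed model that allows some confounding. Its confidence interval has finite-sample coverage without any restriction on confounding. All guarantees average over the adoption date or over the shocks.

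## 1 Introduction

When units choose their own treatment, the treated and the controls may differ in ways that the data do not record. A sensitivity analysis posits a limit on these differences and reports the effects compatible with that limit. The answer is an interval, and its width reflects an assumption that the data cannot confirm.

Many studies, however, record the outcome long before treatment begins. Suppose some firms enroll in a training program, and monthly employment is available for all firms over several years. Enrollment may depend on the quality of management, which also shapes how a firm responds to each economic shock. The usual remedy is to model the outcomes, through parallel trends or a small number of latent factors. This paper asks whether a limit on *selection alone* is enough.

We observe a set $\mathcal I_0$ of $n_0$ control units and a set $\mathcal I_1$ of $n_1$ treated units in periods $t=1,\dots,K$. The treated units adopt the treatment at an observed date $\tau$. There is no anticipation: we see the untreated outcome $Y_{it}(0)$ for all controls, and for treated units when $t<\tau$. Outcomes lie in $[0,1]$ unless stated otherwise.

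**Assumption 1 (Sampling).** We have $Y_{it}(0)=y_t(U_i,V)$ for measurable functions $y_t$. The latent variables $U_i$ are independent, with law $P$ for controls and law $Q\ll P$ for treated units. The common shock $V$ is independent of them.

The spaces in which $U_i$ and $V$ take values are arbitrary. In particular, $U_i$ may contain covariates, idiosyncratic noise, or the unit's whole untreated trajectory.

**Assumption 2 (Timing).** One of the following holds.

- **(R)** The date $\tau$ is uniform on $\{1,\dots,K\}$ and independent of the array of untreated outcomes.
- **(S)** The date is $\tau=K$, and the vector process $t\mapsto (Y_{it}(0))_{i\in\mathcal I_0\cup\mathcal I_1}$ is stationary on $\{1,\dots,K\}$.

Our target is the average effect on the treated units at adoption,
$$\theta=\frac1{n_1}\sum_{i\in\mathcal I_1}Y_{i\tau}(1)-m_\tau,\qquad\text{where } m_t=\frac1{n_1}\sum_{i\in\mathcal I_1}Y_{it}(0).$$
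The first term is observed, so estimating $\theta$ is the same as predicting $m_\tau$.

**Example 1.** Let $Y_{it}(0)=y(A_i,V_t,\xi_{it})$, where $y$ is any measurable function. The unit type $A_i$ may have different laws in the two groups and may be infinite-dimensional. The shocks $(V_t)$ and the noise sequences $(\xi_{it})_t$ are stationary, independent of each other and of the types, and the noise has the same law for all units. If types are drawn independently and the treated law is absolutely continuous with respect to the control law, then Assumptions 1 and 2(S) hold. No low rank, smoothness or mixing is involved. $\square$

A confounder can bias any single date. But bias in one period leaves a trace that can be corrected for later, and a bound on average confounding allows only so much new bias in total. We make this precise under Assumptions 1 and 2.

- *The minimax error.* For every $f$-sensitivity model, the minimax error lies between $B_K$ and $B_K+D_{n_0}+1/(2\sqrt{n_1})$. Here $B_K$ is the cross-sectional bias bound for $K$ coin tosses, and $D_{n_0}$ measures the cost of having finitely many controls. Each term is necessary.
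- *A characterization of the $f$-sensitivity models.* A restriction on the law of the odds ratio permits uniformly consistent estimation if and only if it implies a bound on some superlinear $f$-divergence.
- *Estimation and inference without a sensitivity parameter.* A single algorithm attains the minimax rate in every fixed model that allows some confounding. It also estimates the counterfactual distribution function. Its confidence band is valid under the timing assumption alone, and its expected width has the minimax order.

## 2 The $f$-sensitivity model in a panel

### 2.1 The selection condition

Let $L=\mathrm dQ/\mathrm dP(U)$, regarded as a random variable under $P$. It is the ratio of the odds of treatment given $U$ to the marginal odds. It satisfies $L\ge0$ and $\mathbb EL=1$.

**Definition 1.** A *sensitivity model* is a nonempty set $\mathcal L$ of laws for $L$. It is a *divergence model* if
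$$\mathcal L=\{L\ge 0:\ \mathbb EL=1,\ \mathbb Ef_j(L)\le\rho_j\text{ for }j=1,\dots,p\},$$
where each $\rho_j>0$ and each $f_j:[0,\infty)\to\mathbb R\cup\{\infty\}$ is convex, finite near $1$, and zero at $1$.

Without covariates, the $(f,\rho)$-selection condition of Jin, Ren and Zhou (2022) is the divergence model with $f_1(z)=f(z)$, $f_2(z)=zf(1/z)$ and $\rho_1=\rho_2=\rho$. The marginal sensitivity model of Tan (2006) takes $f_1=0$ on $[1/\Gamma,\Gamma]$ and $f_1=\infty$ elsewhere. We treat covariates in Remark 2.

### 2.2 Three measures of confounding

Let $\varepsilon_1,\dots,\varepsilon_K$ be independent uniform signs, and put $S=\frac1{2K}\sum_t\varepsilon_t$. This is the proportion of heads in $K$ tosses, minus one half. Define
$$
\begin{aligned}
B_K(L)&=\sup \mathbb E[LS],\quad\text{the supremum over all couplings of $L$ and $S$},\\
G_K(L)&=\mathbb E\gamma_K(L),\qquad \gamma_K(z)=z\min\Big\{1,\sqrt{\log(e+z)/K}\Big\},\\
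D_n(L)&=\inf_{M\ge0}\Big\{\mathbb E(L-M)_+ +\sqrt{\mathbb E(L\wedge M)^2/n}\Big\}.
\end{aligned}
$$
We write $B_K(\mathcal L)$, $G_K(\mathcal L)$ and $D_n(\mathcal L)$ for the suprema over $L\in\mathcal L$.

The quantity $B_K(\mathcal L)$ is the largest bias that the model allows in a cross-section whose outcome is a proportion of heads. For a single constraint it is given by the robust optimization program of Jin, Ren and Zhou. The quantity $G_K$ is an explicit substitute for $B_K$, and $G_K\ge K^{-1/2}$ always. The quantity $D_n$ balances truncation bias against variance when $n$ controls are weighted by $L$.

**Lemma 1.** Let $L\ge0$ have mean one.

(a) $D_n(L)=\max\{\mathbb E[Lg]:0\le g\le1,\ \mathbb Eg^2\le1/n\}$, and the maximum is attained by a function of $L$.

(b) $\dfrac{\mathbb E(L-1)_+}{4\sqrt K}\le B_K(L)\le3G_K(L)$, and $G_K(L)\le 11B_K(L)+\dfrac{143}{\sqrt K}$.

The proof is in Appendix A.

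### 2.3 Related work

Cross-sectional analyses under bounded selection include Tan (2006), Dorn, Guo and Kallus (2021), Jin, Ren and Zhou (2022), and Zhang and Zhao (2022). Panel sensitivity analyses such as Rambachan and Roth (2023) and Alexopoulos (2026) also take a bound on the violation as an input.

Consistency results for panels typically restrict the outcome process. They assume low rank, smoothness in latent factors, or that the factors can be recovered from the past (Abadie, Diamond and Hainmueller, 2010; Feng, 2020; Ferman, 2021; Arkhangelsky and Hirshberg, 2023; Athey and Imbens, 2025; Zhang, 2026). Some of these works obtain normal limits or allow richer selection dynamics, which we do not.

The closest work is Chen (2023), who connects synthetic control to online learning. He shows that, with a random adoption date, it predicts nearly as well as the best convex combination of controls. We take both the timing device and the online viewpoint from that paper; see also Bottmer et al. (2024). A regret bound does not say when the best combination is accurate, or what accuracy is possible. Those are the questions answered here.

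Our tools have a long history.

- Coin-tossing formulas for minimax prediction go back to Cover (1965) and Cesa-Bianchi et al. (1997). Related formulas describe the maximal variation of martingales (Mertens and Zamir, 1977; De Meyer, 1998).
- The backward recursion of Section 3.2 follows Schapire (2001) and Rakhlin, Shamir and Sridharan (2012). Alquier (2021) gives regret bounds in terms of $f$-divergences.
- The weights in Algorithm 1 are a variant of parameter-free hedging (Chaudhuri, Freund and Hsu, 2009; Chernov and Vovk, 2010; Koolen and van Erven, 2015). Square-root-logarithmic regret bounds appear in Negrea et al. (2021).
- The radius update is a multiplicative form of online conformal calibration (Gibbs and Candès, 2021; Angelopoulos, Candès and Tibshirani, 2023).

The underlying phenomenon is related to the merging of opinions (Blackwell and Dubins, 1962). What is new here, to our knowledge, is the minimax theory for the causal problem and the resulting characterization of sensitivity models.

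## 3 Sensitivity analysis with many periods

### 3.1 The minimax error

Fix one of the two timing conditions, and define
$$\mathcal R(\mathcal L)=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta|.$$
The infimum is over all estimators, possibly randomized, that see $\tau$ and the entire observed panel. The supremum is over all populations that satisfy Assumption 1, the chosen timing condition, and $L\in\mathcal L$. The next two theorems hold under either condition and for all $K,n_0,n_1\ge1$.

**Theorem 1 (Lower bound).** For every sensitivity model,
$$\mathcal R(\mathcal L)\ \ge\ \max\Big\{B_K(\mathcal L),\ \frac{D_{n_0}(\mathcal L)}{25},\ \frac1{4\sqrt{n_1}}\Big\}.$$
The bound holds even when outcomes are binary.

**Theorem 2 (Upper bound).** For every divergence model,
$$\mathcal R(\mathcal L)\ \le\ B_K(\mathcal L)+D_{n_0}(\mathcal L)+\frac1{2\sqrt{n_1}}.$$
If some $f_j$ is superlinear, meaning $f_j(z)/z\to\infty$, then $\mathcal R(\mathcal L)\to B_K(\mathcal L)$ as $n_0,n_1\to\infty$.

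The proofs are in Appendices B and C. With large groups, the minimax error is therefore known exactly for every $K$. Under the Kullback–Leibler model, with one or both constraints,
$$B_K(\mathcal L)\le\sqrt{\frac{\rho}{2K}},\qquad\text{and the ratio of the two sides tends to one as }K\to\infty. \tag{1}$$

### 3.2 From the dual to an estimator

Our estimators are *online rules*. In period $t$, such a rule uses the control outcomes through period $t$ and the treated outcomes before period $t$. Under (R), we run it from period $1$ to period $\tau$. Under (S), we draw $\kappa$ uniformly from $\{1,\dots,K\}$ and run it on the last $\kappa$ periods, relabeled $1,\dots,\kappa$.

**Lemma 2.** Imagine running an online rule for $K$ periods on the untreated array. Let $Z_t\ge0$ be any score of its output in period $t$ that is determined by the first $t$ periods. Under Assumption 2, the expected score of the output at adoption is $K^{-1}\sum_t\mathbb EZ_t$.

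*Proof.* Under (R), the score at adoption is $Z_\tau$, and $\tau$ is uniform and independent of $(Z_t)$. Under (S), the last $t$ periods have the same law as the first $t$ periods. Given $\kappa=t$, the score therefore has the law of $Z_t$. $\square$

To attain Theorem 2, we start from the dual of the cross-sectional problem. Let $I$ be the interval on which all $f_j$ are finite. Appendix C shows that there are multipliers $\eta\in\mathbb R$ and $\lambda_j\ge0$ for which
$$\psi(z)=\eta(z-1)+\sum_j\lambda_j\{f_j(z)-\rho_j\},\qquad \varphi(r)=\sup_{z\in I}\{zr-\psi(z)\}$$
satisfy
$$\mathbb E\varphi(S)=B_K(\mathcal L). \tag{2}$$
We propagate this dual loss backward in time:
$$\varphi_t(r)=\mathbb E\varphi\Big(r+\frac1{2K}\sum_{s>t}\varepsilon_s\Big),\qquad |r|\le \frac t{2K}.$$

Write $\mathbb P_n$ for the average over controls, and let $\tilde Y_{it}=Y_{it}(0)-1/2$. Each control carries a score, starting at $R_{i0}=0$. In period $t$, compute
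$$A_t^\pm=\mathbb P_n\,\varphi_t(R_{i,t-1}\pm\tilde Y_{it}/K),\qquad \hat m_t=\frac12+\frac K2(A_t^+-A_t^-). \tag{3}$$
If $t$ precedes adoption, let $s_t=1$ when $m_t\ge\hat m_t$ and $s_t=-1$ otherwise. Then set $R_{it}=R_{i,t-1}+s_t\tilde Y_{it}/K$.

### 3.3 A procedure without a sensitivity parameter

The rule (3) depends on the model. Our second rule does not, and it estimates the whole distribution function
$$F_t(y)=\frac1{n_1}\sum_{i\in\mathcal I_1}\mathbf 1\{Y_{it}(0)\le y\}.$$

> **Algorithm 1.** Input: $K$ and a level $\alpha\in(0,1)$. Set $c_1=2$ and $R_{i0}=0$ for $i\in\mathcal I_0$. For $t=1,2,\dots$:
>
> 1. Give the controls weights that sum to one, with
> $$w_{it}\propto\int_0^\infty\sinh(\lambda)\exp\{\lambda R_{i,t-1}-(K+t)\lambda^2/2\}\,\mathrm d\lambda .$$
> 2. Set $\hat F_t(y)=\sum_{i\in\mathcal I_0} w_{it}\mathbf 1\{Y_{it}(0)\le y\}$. If $t$ is the adoption period, output $\hat F=\hat F_t$ and $\hat c=c_t$, and stop.
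> 3. Let $e_t=\|F_t-\hat F_t\|_\infty$, and let $y^*$ be the smallest outcome of period $t$ at which this norm is attained. Take $h_t=\pm\mathbf 1\{\cdot\le y^*\}$, with the sign chosen so that $\int h_t\,\mathrm d(F_t-\hat F_t)=e_t$.
> 4. Update $R_{it}=R_{i,t-1}+h_t(Y_{it}(0))-\int h_t\,\mathrm d\hat F_t$ and $c_{t+1}=2^{\mathbf 1\{e_t>c_t\}-\alpha}\,c_t$.

The estimate $\hat\theta$ is the observed treated mean at adoption minus the mean of $\hat F$. For outcomes in $[0,1]$, we have $|\hat\theta-\theta|\le\|\hat F-F_\tau\|_\infty$.

## 4 Theoretical guarantees

### 4.1 Simultaneous optimality

**Theorem 3.** Under Assumptions 1 and 2, for arbitrary real-valued outcomes, Algorithm 1 satisfies
$$\mathbb E\|\hat F-F_\tau\|_\infty\le 8\big\{G_K(L)+D_{n_0}(L)+n_1^{-1/2}\big\}.$$
Now let outcomes lie in $[0,1]$, and let $\mathcal L$ be any sensitivity model with $\delta:=\sup_{\mathcal L}\mathbb E(L-1)_+>0$. Then the worst-case risk of $\hat\theta$ over $\mathcal L$ is at most $(C/\delta)\,\mathcal R(\mathcal L)$, for a universal constant $C$.

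The proof is in Appendix D. In particular, for each fixed model that allows some confounding,
$$\mathcal R(\mathcal L)\asymp B_K(\mathcal L)+D_{n_0}(\mathcal L)+n_1^{-1/2}.$$

The table gives the orders for $n_0\ge2$. The constants depend on the model, and the orders are the same with or without the reverse constraint $\mathbb E[Lf(1/L)]\le\rho$. Appendix E verifies the table and (1).

| Model | $B_K$ | $D_{n_0}$ |
|---|---|---|
| Marginal model with $\Gamma>1$, or $f(z)=z^k-1$ with $k\ge2$ | $K^{-1/2}$ | $n_0^{-1/2}$ |
| $f(z)=z^k-1$ with $1<k<2$ | $K^{-1/2}$ | $n_0^{-(1-1/k)}$ |
| $f(z)=z\log z$ | $K^{-1/2}$ | $1/\log n_0$ |
| $f(z)=z\log^a(e+z)-\log^a(e+1)$ with $0<a<1$ | $K^{-\min(a,1/2)}$ | $(\log n_0)^{-a}$ |
| Total variation | $1$ | $1$ |

The Kullback–Leibler model is thus cheap in periods but very expensive in controls. A bound on the second moment of $L$ gives square-root rates in both.

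**Remark 1 (Trends).** The weights, the errors $e_t$ and the radii $c_t$ depend on each period's outcomes only through their ranks. For the error bound above and for Theorem 5, condition (S) therefore need only hold after an unknown strictly increasing transformation of each period. This allows arbitrary additive time effects.

**Remark 2 (Covariates).** Suppose a divergence model $\mathcal L$ holds conditionally on covariates $X$, as in Jin, Ren and Zhou, and the covariate density ratio is at most $\bar r$. Include $X$ in $U$. Then $L\le\bar r\tilde L$, where $\tilde L$ is the conditional odds ratio. The law of $\tilde L$ is a mixture of members of $\mathcal L$, so it belongs to $\mathcal L$. It follows that
$$G_K(L)\le\bar r\sqrt{1+\log\bar r}\;G_K(\mathcal L),\qquad D_n(L)\le\bar rD_n(\mathcal L).$$
Algorithm 1 keeps its rate without estimating a propensity score.

### 4.2 Which confounding can be removed

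**Theorem 4.** Under either timing condition, the following are equivalent for a sensitivity model $\mathcal L$.

1. $\mathcal R(\mathcal L)\to0$ as $\min(K,n_0,n_1)\to\infty$.
2. $\mathcal L$ is uniformly integrable.
3. There are a superlinear convex $f$ with $f(1)=0$ and a finite $\rho$ such that $\mathbb Ef(L)\le\rho$ for all $L\in\mathcal L$.

If these fail, $\mathcal R(\mathcal L)$ is bounded away from zero over all $K,n_0,n_1$. Moreover, $B_K(\mathcal L)=O(K^{-1/2})$ if and only if $\sup_{\mathcal L}\mathbb E[L\sqrt{\log(e+L)}]<\infty$.

*Proof.* The equivalence of 2 and 3 is the de la Vallée Poussin criterion. For every $M$,
$$G_K(L)\le\mathbb E[L;L>M]+\sqrt{\log(e+M)/K},\qquad D_n(L)\le\mathbb E[L;L>M]+\sqrt{M/n}. \tag{4}$$
By Theorem 3, statement 2 therefore implies 1.

If 2 fails, there is $b>0$ with $\sup_{\mathcal L}\mathbb E[L;L>n]\ge b$ for every $n$. Since $\mathbb P(L>n)\le1/n$, Lemma 1(a) gives $D_n(\mathcal L)\ge b$. Theorem 1 then gives $\mathcal R(\mathcal L)\ge b/25$.

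Finally, $\sqrt K\,G_K(L)$ increases to $\mathbb E[L\sqrt{\log(e+L)}]$ as $K\to\infty$. The last claim follows from Lemma 1(b). $\square$

### 4.3 Inference under arbitrary confounding

**Theorem 5.** Under no anticipation and Assumption 2 alone, Algorithm 1 satisfies
$$\mathbb P\big(\|\hat F-F_\tau\|_\infty\le\hat c\big)\ge1-\alpha .$$
For outcomes in $[0,1]$, the interval $\hat\theta\pm\hat c$ therefore covers $\theta$ with probability at least $1-\alpha$. If Assumption 1 also holds, then
$$\mathbb E\hat c\le\frac{20}{\alpha}\big\{G_K(L)+D_{n_0}(L)+n_1^{-1/2}\big\}.$$

*Proof.* Run the algorithm for $K$ periods on any fixed array. The radius increases only when $c_t<e_t\le1$, and then by a factor less than two. Hence $c_t\le2=c_1$ throughout, and
$$\sum_{t=1}^K\mathbf 1\{e_t>c_t\}-\alpha K=\log_2(c_{K+1}/c_1)\le0 .$$
Lemma 2 gives the coverage.

Next, the update implies $c_{t+1}\le2^{-\alpha}(c_t+e_t)$. Summing over $t$ gives
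$$(1-2^{-\alpha})\sum_{t=1}^Kc_t\le2+\sum_{t=1}^Ke_t.$$
Now use $1-2^{-\alpha}\ge\alpha/2$ and $1/K\le G_K(L)$, together with Lemma 2 and Theorem 3. $\square$

Stronger confounding can widen this interval, but it cannot invalidate it.

### 4.4 Effects after the adoption period

**Corollary 1.** Assume (R), let $H$ divide $K$, and let the panel extend through period $K+H-1$. For the effect in period $\tau+H-1$, Theorems 1, 2, 3 and 5 hold with $K$ replaced by $K/H$. The rules are run on every $H$th period.

*Proof.* Write $\tau=(j-1)H+a$ with $1\le a\le H$. Given $a$, the index $j$ is uniform on $\{1,\dots,K/H\}$. Consider the periods $lH+a-1$ for $l=1,\dots,K/H$. The $j$th is the target period, and the earlier ones precede $\tau$. This gives the upper bounds and the coverage.

For the lower bounds, use the constructions of Appendix B with $K/H$ periods. Repeat the $l$th outcome throughout periods $lH,\dots,lH+H-1$, and set outcomes before period $H$ to zero. The target lies in block $j$, which starts at $jH\ge\tau$. No untreated outcome of the treated units in that block is observed, so the same arguments apply. $\square$

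## 5 Discussion

We have determined how much bias bounded confounding can cause in a long panel, and shown that the optimal rate is attainable without knowing the bound. The constants in the sampling terms are not optimized, and we report no experiments. We end with the scope of the results.

**The role of timing.** Assumption 2 cannot simply be dropped. With a fixed date and no stationarity, let all earlier outcomes be constant. The one-period construction in Appendix B then gives risk at least $B_1(\mathcal L)$, however long the panel is.

Nor do our results say that the identified set at a given date shrinks. In a divergence model, if all outcomes are independent fair coins, the sharp interval for the counterfactual mean has half-width $B_1(\mathcal L)$ at every date. The point is that no single population is near the worst case at many dates.

**Dates that respond to outcomes.** Suppose that $\mathbb P(\tau=t\mid\text{untreated array})\le\Lambda/K$ for all $t$. The proof of Lemma 2 shows that the bounds on expected error and width are multiplied by at most $\Lambda$. Miscoverage is at most $\Lambda\alpha$.

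**Selection on recent outcomes.** Condition (R) does not allow the composition of the treated group to depend on the date, as happens when units enroll after a temporary dip. At the population level, such selection can be accommodated.

**Proposition 1.** Suppose there are no common shocks, and controls have law $P$. Suppose that under adoption at $t$ the treated have law $Q_t$ with $\mathrm dQ_t/\mathrm dP=b_tL$. Here $L\ge0$ has mean one, and $b_t\in[0,\Lambda]$ is a function of the outcomes before $t$. Let $\mu_t=\mathbb E_P[Y_t(0)\mid Y_1(0),\dots,Y_{t-1}(0)]$. Then
$$\frac1K\sum_{t=1}^K\big|\mathbb E_{Q_t}Y_t(0)-\mathbb E_{Q_t}\mu_t\big|\le6\Lambda\,G_K(L).$$

The proof is in Appendix A. The quantity $\mathbb E_{Q_t}\mu_t$ is identified, but it involves a regression on the entire history. We do not give a finite-sample estimator in this setting.

## A Proofs of Lemma 1 and Proposition 1

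We use three elementary facts.

First, for $z\ge0$ and $r\le K$,
$$\frac{zr}{K}\le3\gamma_K(z)+\frac2{\sqrt K}\exp\Big(\frac{r_+^2}{4K}\Big). \tag{5}$$
To see this, put $x=r_+/(2\sqrt K)$. If $x^2\le2\log(e+z)$, then $r/K\le\min\{1,\sqrt{8\log(e+z)/K}\}$, and the first term suffices. Otherwise $z\le e^{x^2/2}$, so $zx\le xe^{x^2/2}\le e^{x^2}$, and the second term suffices.

Second, let $R$ be a sum of $K$ martingale differences bounded by one in absolute value. Then $\mathbb Ee^{\lambda R}\le e^{K\lambda^2/2}$. Averaging over $\lambda\sim N(0,1/(2K))$ gives $\mathbb Ee^{R^2/(4K)}\le\sqrt2$. By (5), for any coupling with $L$,
$$\mathbb E[LR]/K\le3G_K(L)+2\sqrt{2/K}\le6G_K(L). \tag{6}$$

Third, a sum $W$ of $b$ independent signs has $\mathbb EW^2=b$ and $\mathbb EW^4\le3b^2$. Hölder's inequality and the Paley–Zygmund inequality give
$$\mathbb E|W|\ge\sqrt{b/3},\qquad \mathbb P\big(W\ge\sqrt{b/2}\big)\ge1/24. \tag{7}$$

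**Proof of Lemma 1(a).** For any feasible $g$ and any $M$, Cauchy–Schwarz gives
$$\mathbb E[Lg]\le\mathbb E(L-M)_++\sqrt{\mathbb E(L\wedge M)^2/n}.$$
If $\mathbb P(L>0)\le1/n$, equality holds for $M=0$ and $g=\mathbf 1\{L>0\}$. Otherwise, continuity gives $M>0$ such that $g=(L/M)\wedge1$ has $\mathbb Eg^2=1/n$. Then $\mathbb E[Lg]=\mathbb E(L-M)_++M/n$, and equality holds again. This also shows that the infimum defining $D_n$ is attained.

**Proof of Lemma 1(b).** The bound $B_K\le3G_K$ follows from (6) with $R=2KS$.

Let $L^*$ and $S^*$ be the nonincreasing quantile functions of $L$ and $S$ on $(0,1)$. Suppose $\delta=\mathbb E(L-1)_+>0$, so that $q=\mathbb P(L>1)\in(0,1)$. Draw $S$ from its upper $q$-tail when $L>1$ and from the remaining part otherwise, conditionally independently of $L$. Then
$$\mathbb E[LS]=\mathbb E[(L-1)S]=\frac{\delta}{q(1-q)}\int_0^qS^*.$$
The map $u\mapsto\int_0^uS^*$ is concave, vanishes at $0$ and $1$, and equals $\mathbb E|S|/2$ at $1/2$. So $\int_0^qS^*\ge q(1-q)\mathbb E|S|$. By (7), $B_K\ge\delta\,\mathbb E|S|\ge\delta/(4\sqrt K)$.

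For the last inequality, take $1\le j\le K$ and split the signs into $j$ blocks, each of size at least $K/(2j)$. Applying (7) to every block gives
$$\mathbb P\big(S\ge\tfrac14\sqrt{j/K}\big)\ge24^{-j}.$$
For $u<1/24$, let $j\ge1$ be the largest integer with $24^{-j}>u$. Then $S^*(u)\ge\frac14\min\{1,\sqrt{j/K}\}$. Markov's inequality gives $L^*(u)\le1/u\le24^{j+1}$, so $\log(e+L^*(u))\le7j$. Hence
$$L^*S^*\ge\gamma_K(L^*)/11\quad\text{on }(0,1/24).$$
On $[1/24,1)$ we have $L^*\le24$. There, $\int L^*S^*\ge-24\,\mathbb E|S|\ge-12/\sqrt K$ and $\int\gamma_K(L^*)\le2/\sqrt K$. Therefore
$$B_K\ge\int_0^1L^*S^*\ge G_K/11-13/\sqrt K.\qquad\square$$

**Proof of Proposition 1.** Let $s_t$ be the sign of the $t$th bias, which is nonrandom. The average absolute bias equals $\Lambda\,\mathbb E_P[LR]/K$, where
$$R=\sum_ts_t(b_t/\Lambda)\{Y_t(0)-\mu_t\}.$$
Under $P$, the summands are martingale differences bounded by one. Apply (6). $\square$

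## B Proof of Theorem 1

Fix $L\in\mathcal L$. In each construction, $U$ contains $L$, and we set $\mathrm dQ=L\,\mathrm dP$. All treated outcomes from $\tau$ onward are set to zero. Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs, included in the common shock $V$. The date is independent of $V$ and of the $U_i$. Each constructed array is stationary, so the arguments apply under both (R) and (S). Let $\hat m$ be any predictor of $m_\tau$.

**The term $B_K$.** Take any coupling of $L$ with $S$, and extend it to a coupling with $\varepsilon=(\varepsilon_1,\dots,\varepsilon_K)$. Let $P$ be the law of $U=(L,\varepsilon)$. Let $V=(\sigma,\Delta)$, where $\Delta$ is independent and uniform modulo $K$. Define
$$Y_{it}(0)=\tfrac12(1+\sigma_t\,\varepsilon_{i,t+\Delta}),$$
with the index of $\varepsilon$ read modulo $K$. The uniform shift $\Delta$ makes the array stationary.

Given $V$, the control trajectories are independent and uniform on $\{0,1\}^K$, so they carry no information about $V$. The treated outcomes before $\tau$ do not involve $\sigma_\tau$. Hence $\sigma_\tau$ is independent of the data, and $\mathbb E[\sigma_\tau\hat m]=0$. It follows that
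$$\mathbb E|m_\tau-\hat m|\ge\mathbb E[\sigma_\tau(m_\tau-\hat m)]=\frac1{2K}\sum_t\mathbb E_Q\varepsilon_t=\mathbb E_P[LS].$$
Take the supremum over couplings.

**The term $D_{n_0}$.** Let $g=g(L)$ attain the maximum in Lemma 1(a) with $n=n_0$. Let $U=(L,\xi_1,\dots,\xi_K)$, where the $\xi_t$ are uniform on $[0,1]$ and independent of each other and of $L$. Define
$$Y_{it}(0)=\mathbf 1\{\xi_{it}\le\tfrac12+\tfrac14\sigma_tg(L_i)\}.$$
Reveal to the analyst every $L_i$ and every $\sigma_t$ with $t\ne\tau$. Let $\bar g$ be the treated average of $g(L_i)$. Given the analyst's information and $\sigma_\tau$, the mean of $m_\tau$ is $\frac12+\frac14\sigma_\tau\bar g$. By Jensen's inequality, it suffices to bound the error in estimating this quantity.

Condition on $\tau$, the other signs, and the treated values of $L_i$. Only the control outcomes in period $\tau$ depend on $\sigma_\tau$. We use
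$$\mathrm{KL}\big(\mathrm{Bern}(a)\,\|\,\mathrm{Bern}(b)\big)\le\frac{(a-b)^2}{b(1-b)}.$$
The divergence between the two possible laws of the data is then at most $\frac43n_0\mathbb Eg^2\le\frac43$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2/3}$. Le Cam's two-point bound gives a conditional risk of at least $(1-\sqrt{2/3})\,\bar g/4\ge\bar g/25$. Finally, $\mathbb E\bar g=\mathbb E_P[Lg]=D_{n_0}(L)$.

**The term $n_1^{-1/2}$.** Let all outcomes be independent fair coins, independent of the $L_i$. Then $m_\tau$ is independent of the data and has median $1/2$. By (7), the risk is at least $\mathbb E|m_\tau-\frac12|\ge1/(4\sqrt{n_1})$. $\square$

## C Proof of Theorem 2

**Duality.** Replacing $L$ by $\mathbb E[L\mid S]$ preserves $\mathbb E[LS]$. By Jensen's inequality, it also preserves the constraints. Thus $B_K(\mathcal L)$ is the value of a finite convex program over $I^{K+1}$, with one coordinate for each value of $S$.

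The point $L\equiv1$ is interior and satisfies the inequality constraints strictly. Lagrange multipliers therefore exist (Rockafellar, 1970, Theorem 28.2), and
$$B_K(\mathcal L)=\sup_{L\in I^{K+1}}\mathbb E[LS-\psi(L)]=\mathbb E\varphi(S).$$
This is (2). The convex function $\varphi$ is finite at $\pm1/2$, because $S$ takes both values with positive probability. It is therefore finite on $[-1/2,1/2]$, and the rule (3) is well defined. We also have
$$zr\le\varphi(r)+\psi(z)\quad\text{for }z\in I,\qquad\qquad \mathbb E\psi(L)\le0\quad\text{for }L\in\mathcal L. \tag{8}$$

**A pathwise bound.** Run the rule for all $K$ periods, and put $W_t=\mathbb P_n\varphi_t(R_{it})$. Then $W_0=B_K(\mathcal L)$. Since $\varphi_t$ is convex and $|\tilde Y_{it}|\le1/2$,
$$\tfrac12(A_t^++A_t^-)\le\tfrac12\,\mathbb P_n\Big[\varphi_t\big(R_{i,t-1}+\tfrac1{2K}\big)+\varphi_t\big(R_{i,t-1}-\tfrac1{2K}\big)\Big]=W_{t-1}.$$
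It follows that
$$W_t=\tfrac12(A_t^++A_t^-)+\tfrac{s_t}2(A_t^+-A_t^-)\le W_{t-1}+\frac{s_t}K\big(\hat m_t-\tfrac12\big).$$
Summing over $t$, and using $|m_t-\hat m_t|=s_t(m_t-\hat m_t)$, we obtain
$$\frac1K\sum_t|m_t-\hat m_t|\le B_K(\mathcal L)-W_K+\frac1K\sum_ts_t\big(m_t-\tfrac12\big).$$

Let $\nu_t=|m_t-\frac12-\mathbb P_n[L_i\tilde Y_{it}]|$. The last sum is at most $\mathbb P_n[L_iR_{iK}]+K^{-1}\sum_t\nu_t$. By (8), $\mathbb P_n[L_iR_{iK}]\le W_K+\mathbb P_n\psi(L_i)$. Hence
$$\frac1K\sum_t|m_t-\hat m_t|\le B_K(\mathcal L)+\mathbb P_n\psi(L_i)+\frac1K\sum_t\nu_t. \tag{9}$$
This holds for every realization, so the dependence of the signs $s_t$ on the data causes no difficulty.

**The sampling error.** Given $V$, the two averages in $\nu_t$ have the same mean, because $\mathrm dQ=L\,\mathrm dP$. The treated average has standard deviation at most $1/(2\sqrt{n_1})$.

For the control average, split $L=(L-M)_++L\wedge M$. The first part has mean absolute deviation at most $\mathbb E(L-M)_+$. The second has standard deviation at most $\frac12\sqrt{\mathbb E(L\wedge M)^2/n_0}$. Thus
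$$\mathbb E\nu_t\le D_{n_0}(L)+\frac1{2\sqrt{n_1}}.$$

Take expectations in (9), and apply (8) and Lemma 2. This proves the upper bound. If some $f_j$ is superlinear, then $\mathcal L$ is uniformly integrable, and (4) gives $D_{n_0}(\mathcal L)\to0$. The limit follows from Theorem 1. $\square$

## D Proof of Theorem 3

Run Algorithm 1 for all $K$ periods, and let $r_{it}=R_{it}-R_{i,t-1}$. Then $|r_{it}|\le1$ and $\sum_iw_{it}r_{it}=0$.

**The scores have light tails.** Define
$$\Psi_t(r)=\sqrt{2K/\pi}\int_0^\infty\exp\{\lambda r-(K+t)\lambda^2/2\}\,\mathrm d\lambda ,$$
so that $\Psi_0(0)=1$. For $|r|\le1$, convexity gives
$$e^{\lambda r}\le\cosh\lambda+r\sinh\lambda\le e^{\lambda^2/2}+r\sinh\lambda .$$
Therefore
$$\Psi_t(R_{it})\le\Psi_{t-1}(R_{i,t-1})+C_t\,w_{it}r_{it},$$
where the normalizing factor $C_t$ does not depend on $i$. The last term averages to zero over the controls, so $\mathbb P_n\Psi_K(R_{iK})\le1$.

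Completing the square gives $\Psi_K(r)\ge e^{r^2/(4K)}/\sqrt2$ for $r\ge0$. Hence $\mathbb P_n\exp\{(R_{iK})_+^2/(4K)\}\le1+\sqrt2$. Since $R_{iK}\le K$, inequality (5) yields
$$\mathbb P_n[L_iR_{iK}]/K\le3\,\mathbb P_n\gamma_K(L_i)+5/\sqrt K. \tag{10}$$

**From scores to errors.** Put
$$\nu_t=\sup_y\big|F_t(y)-\mathbb P_n[L_i\mathbf 1\{Y_{it}(0)\le y\}]\big| .$$
Letting $y\to\infty$ shows that $|\mathbb P_nL_i-1|\le\nu_t$. By the choice of $h_t$,
$$e_t-\mathbb P_n[L_ir_{it}]=\Big(\int h_t\,\mathrm dF_t-\mathbb P_n[L_ih_t(Y_{it}(0))]\Big)+(\mathbb P_nL_i-1)\int h_t\,\mathrm d\hat F_t\le2\nu_t. \tag{11}$$

**The sampling error.** Consider $n$ independent copies of a pair $(w,Y)$ with $\mathbb Ew^2<\infty$. Symmetrize, sort the observations by $Y$, and apply Doob's $L^2$ inequality to the partial sums. This gives
$$\mathbb E\sup_y\Big|\frac1n\sum_iw_i\mathbf 1\{Y_i\le y\}-\mathbb E[w\mathbf 1\{Y\le y\}]\Big|\le4\sqrt{\mathbb Ew^2/n}.$$
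Apply this given $V$, with $w=1$ for the treated and $w=L\wedge M$ for the controls. The remaining weight $(L-M)_+$ contributes at most $2\mathbb E(L-M)_+$. Both terms in $\nu_t$ have the same conditional mean, so
$$\mathbb E\nu_t\le4\{D_{n_0}(L)+n_1^{-1/2}\}.$$

Average (11) over $t$, insert (10), and use $K^{-1/2}\le G_K(L)$. We obtain
$$\frac1K\sum_t\mathbb Ee_t\le8\{G_K(L)+D_{n_0}(L)+n_1^{-1/2}\}.$$
Lemma 2 gives the first claim. For the second, Lemma 1(b) implies
$$B_K(\mathcal L)/3\le G_K(\mathcal L)\le(11+572/\delta)\,B_K(\mathcal L). \tag{12}$$
Combine this with Theorem 1 and $\delta\le1$. $\square$

## E The examples

Every model in the table contains a nonconstant $L$. By (12), $B_K(\mathcal L)\asymp G_K(\mathcal L)$.

**Upper bounds.** Since $\min(1,\sqrt x)\le x^a$ for $0<a\le1/2$, we have $G_K(L)\le K^{-a}\mathbb E[L\log^a(e+L)]$. This gives the bounds on $B_K$ in the first four rows. For $D_n$:

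- If $\mathbb EL^2$ is bounded, let $M\to\infty$.
- If $\mathbb EL^k$ is bounded with $1<k<2$, take $M=n^{1/k}$. Use $(L-M)_+\le M^{1-k}L^k$ and $(L\wedge M)^2\le M^{2-k}L^k$.
- In the logarithmic cases, take $M=\sqrt n$ in (4).

The bounds in the last row are trivial.

**Lower bounds.** We always have $G_K\ge K^{-1/2}$. Lemma 1(a) with constant $g$ gives $D_n\ge n^{-1/2}$.

For the other entries, take $z\ge2$ and $0<q\le1/2$. Let $L=z$ with probability $q/z$, and $L=(1-q)/(1-q/z)$ otherwise. For each listed $f$,
$$\mathbb Ef(L)\le qf(z)/z+Cq,\qquad\mathbb E[Lf(1/L)]\le Cq.$$
The choice $z=qn$ gives $D_n\ge q$. For small $c>0$ and large $n$, it is feasible with $q=cn^{-(1-1/k)}$, $q=c/\log n$, $q=c/\log^an$ and $q=c$ in rows two to five, respectively. The choice $z=e^K$ gives $G_K\ge q$. It is feasible with $q=cK^{-a}$ in row four and $q=c$ in row five.

**Proof of (1).** The entropy inequality and Hoeffding's lemma give $\mathbb E[LS]\le\rho/\lambda+\lambda/(8K)$ for every $\lambda>0$. The minimum over $\lambda$ is $\sqrt{\rho/(2K)}$.

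Conversely, let the coins be independent under $Q$, with heads probability $1/2+b$. Then $\mathbb E_QS=b$, and both Kullback–Leibler divergences equal $K\{2b^2+O(b^4)\}$. So $b=(1-o(1))\sqrt{\rho/(2K)}$ is feasible. $\square$

## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *JASA* 105.

Alexopoulos, A. (2026). Bias-robust causal inference for panel data. arXiv:2608.09837.

Alquier, P. (2021). Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. *ICML*.

Angelopoulos, A., Candès, E. and Tibshirani, R. (2023). Conformal PID control for time series prediction. *NeurIPS*.

Arkhangelsky, D. and Hirshberg, D. (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

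Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *Ann. Math. Statist.* 33.

Bottmer, L., Imbens, G., Spiess, J. and Warnick, M. (2024). A design-based perspective on synthetic control methods. *J. Bus. Econ. Statist.* 42.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R. and Warmuth, M. (1997). How to use expert advice. *J. ACM* 44.

Chaudhuri, K., Freund, Y. and Hsu, D. (2009). A parameter-free hedging algorithm. *NeurIPS*.

Chen, J. (2023). Synthetic control as online linear regression. *Econometrica* 91.

Chernov, A. and Vovk, V. (2010). Prediction with advice of unknown number of experts. *UAI*.

Cover, T. (1965). Behavior of sequential predictors of binary sequences. *Trans. Fourth Prague Conference on Information Theory*.

De Meyer, B. (1998). The maximal variation of a bounded martingale and the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 34.

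Dorn, J., Guo, K. and Kallus, N. (2021). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. arXiv:2112.11449.

Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *JASA* 116.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.

Koolen, W. and van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.

Mertens, J.-F. and Zamir, S. (1977). The maximal variation of a bounded martingale. *Israel J. Math.* 27.

Negrea, J., Bilodeau, B., Campolongo, N., Orabona, F. and Roy, D. (2021). Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*.

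Rakhlin, A., Shamir, O. and Sridharan, K. (2012). Relax and randomize: from value to algorithms. *NeurIPS*.

Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. *Rev. Econ. Stud.* 90.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schapire, R. (2001). Drifting games. *Machine Learning* 43.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA* 101.

Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

Zhang, Y. and Zhao, Q. (2022). An average-case sensitivity analysis for unmeasured confounding. arXiv:2211.04697.
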